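# The exact radius of prox-regularity of constraint sets and its stability under perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a mapping between Hilbert spaces and let $C=G^{-1}(D)$ be closed. Assume that near each boundary point of $C$ the mapping $G$ has a Lipschitz derivative, $D$ is prox-regular and an error bound holds, with constants that may depend on the point. We compute the largest $r$ for which $C$ is $r$-prox-regular, in terms of a pointwise curvature and of asymptotic double normals. Next, for any $C^1$ mapping $G$ and any closed set $D$, we give a second-order condition that is necessary and sufficient for all small $C^{1,1}$ perturbations of the constraint to define prox-regular sets with a common radius, and we compute the limiting radius. We also obtain the optimal constant in the intersection theorem of Adly, Nacry and Thibault. Finally, we show that the configuration space of $N$ nonoverlapping balls of radius $\varrho$, in dimension at least two, has radius of prox-regularity asymptotic to $\varrho/\sqrt N$.

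**Key words.** prox-regular set, reach, error bound, double normal, abnormal multiplier, crowd motion

**AMS subject classifications.** 49J52, 49J53, 90C31

## 1. Introduction

The radius of prox-regularity of a set, its reach in the terminology of Federer [8], is the width of the largest tube on which the metric projection is single-valued and continuous. It governs the admissible steps of projection methods and of the catching-up algorithm for sweeping processes. Since sets are usually given by constraints, one wishes to read this radius from the data.

Adly, Nacry and Thibault [2] gave lower bounds for level and sublevel sets, intersections and preimages. For $C=G^{-1}(D)$ with $D$ an $r$-prox-regular set, their Theorem 6.4 provides the radius

$$\min\{\rho,\ s(K^2/r+\gamma)^{-1}\}.\tag{1.1}$$

Here $K$ is a Lipschitz constant of $G$ on $C$, $\gamma$ is a Lipschitz constant of $DG$ on the $\rho$-enlargement of $C$, and $s$ is a uniform constant in a Robinson-type qualification condition. Later work has treated generalized equations [3] and metric subregularity [13]; see also [16]. To our knowledge, these results remain sufficient conditions, with radii built from worst-case constants.

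In Euclidean spaces, Aamari et al. [1] showed that the reach of a compact smooth submanifold is realized by curvature or by a bottleneck. Lieutier and Wintraecken [9] extended this to sets of positive reach in $\mathbb R^d$, partly under compactness, replacing curvature by a local reach defined through metric distortion.

Our first aim is to replace (1.1) by an equality. After the preliminaries of section 2, section 3 establishes a curvature–bottleneck formula for closed, locally prox-regular subsets of a Hilbert space. It requires no compactness and no a priori uniform radius, and its curvature term is pointwise. Section 4 deduces the exact radius of $G^{-1}(D)$ under local hypotheses that follow from those of each preservation theorem of [2]. No uniform constants $\rho,s,K,r,\gamma$ are needed.

Our second aim is to identify the right qualification condition. Section 5 characterizes, for $G$ of class $C^1$ and $D$ closed, the systems whose small $C^{1,1}$ perturbations are uniformly prox-regular, and computes the limiting radius. The condition may hold when even the error bound fails. Sections 6 and 7 deal with intersections and with the hard-sphere model of crowd motion.

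## 2. Notation and preliminaries

Throughout, $\mathcal H$ and $Y$ are real Hilbert spaces, $\mathbb B$ is the closed unit ball, and $d_S$ and $P_S$ are the distance to $S$ and the projection onto $S$. The proximal and Fréchet normal cones are $N^P$ and $N^F$. For $a\ne b$ we put $u(a,b):=(b-a)/\|b-a\|$. We agree that $1/0=\infty$, $1/\infty=0$, $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

### 2.1. Prox-regular sets

A closed set $S$ is $r$-prox-regular if and only if

$$\langle\zeta,x'-x\rangle\le\frac{\|\zeta\|}{2r}\|x'-x\|^2\quad\text{for all }x,x'\in S,\ \zeta\in N^P(S;x),\tag{2.1}$$

and then (2.1) also holds for Fréchet normals [2, Theorem 2.2, Proposition 2.3]. The inequality is automatic when $\|x'-x\|\ge2r$. We denote by $\operatorname{rad}S$ the supremum of such $r>0$. In particular $\operatorname{rad}\emptyset=\infty$.

A set $S$ is prox-regular at $\bar x\in S$ if it is closed near $\bar x$ and (2.1) holds, for some $r$, when $x,x'$ are near $\bar x$. We use the following consequences (see [14] and [16, Theorem 15.73, Proposition 15.75]). The projection is single-valued near $\bar x$. At points $x\in S$ near $\bar x$, the proximal, Fréchet and Clarke normal cones coincide, as do the Bouligand and Clarke tangent cones. These mutually polar cones are written $N(S;x)$ and $T(S;x)$. Thus

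$$\lim_{S\ni x'\to x,\ s\downarrow0}\frac{d_S(x'+sv)}{s}=0\quad\text{for all }v\in T(S;x).\tag{2.2}$$

If $\tau$ is a local constant in (2.1), adding two instances of that inequality gives, near $\bar x$,
$$\Big(1-\frac{d_S(z)+d_S(z')}{2\tau}\Big)\|P_S(z)-P_S(z')\|\le\|z-z'\|.$$
Suppose that $S$ is prox-regular at each of its points. Then every compact subset of $S$ has a neighborhood on which, for some $\tau>0$, one has $d_S\le\tau/2$, the mapping $P_S$ is locally Lipschitz, and every $H^1$ curve $z$ satisfies

$$\|(P_S\circ z)'\|\le(1-d_S(z)/\tau)^{-1}\|z'\|\quad\text{a.e.}\tag{2.3}$$

### 2.2. Variational tools

We use the Borwein–Preiss principle in the following form [6, Chapter 1, Theorem 4.2]. If $f$ is lower semicontinuous and bounded below on a Hilbert space and $f(x_0)<\inf f+\eta^2$, there is $x$ with $\|x-x_0\|\le2\eta$ and $f(x)\le f(x_0)$ at which $f$ has a proximal subgradient of norm at most $2\eta$. We also use the density of the points that have a nearest point in a given nonempty closed set [6, Chapter 1].

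The next lemma is a standard approximate Fritz John rule, in the spirit of Ekeland [7].

**Lemma 2.1.** *Let $F:\mathcal H\to Y$ be $C^1$, let $D\subset Y$ be closed, and let $x\in S:=F^{-1}(D)$ and $\zeta\in N^P(S;x)$. There exist $x_j\to x$, $y_j\to F(x)$ in $D$, $\lambda_j\in N^F(D;y_j)$ and $\alpha_j\ge0$ such that*
$$\alpha_j+\|\lambda_j\|=1,\qquad DF(x_j)^*\lambda_j-\alpha_j\zeta\to0.$$

*Proof.* For some $M$, the function $\varphi(z):=M\|z-x\|^2-\langle\zeta,z-x\rangle$ is nonnegative on $S$. Hence
$$\psi_j(z,y):=\big(\max\{\varphi(z)+j^{-2},0\}^2+\|F(z)-y\|^2\big)^{1/2}$$
is positive on $\mathcal H\times D$, and so is $C^1$ near that set. Also $\psi_j(x,F(x))=j^{-2}$. The Borwein–Preiss principle on $\mathcal H\times D$ gives $(x_j,y_j)\to(x,F(x))$ and $\lambda_j\in N^F(D;y_j)$ with $\nabla\psi_j(x_j,y_j)+(0,\lambda_j)\to0$. Now
$$\nabla\psi_j(x_j,y_j)=\big(\alpha_j\nabla\varphi(x_j)+DF(x_j)^*\nu_j,\,-\nu_j\big),\qquad\alpha_j\ge0,\quad\alpha_j^2+\|\nu_j\|^2=1,$$
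and $\nabla\varphi(x_j)\to-\zeta$. It remains to divide by $\alpha_j+\|\lambda_j\|\ge1-o(1)$. ∎

## 3. Radius of a locally prox-regular set

In this section, $S\subset\mathcal H$ is closed and prox-regular at each of its points.

**Definition 3.1.** A pair $(h,w)\in\mathcal H^2$ is a *jet* of $S$ at $x$ if $d_S(x+th+\frac12t^2w)=o(t^2)$ as $t\to0$, both signs of $t$ being allowed. We put
$$\kappa(S):=\sup\{\langle\zeta,w\rangle:\ x\in S,\ \zeta\in N(S;x)\cap\mathbb B,\ (h,w)\text{ a jet at }x,\ \|h\|=1\}.$$
An *asymptotic double normal* is a sequence of pairs $a_n\neq b_n$ in $S$ with
$$d\big(u(a_n,b_n),N(S;a_n)\big)\to0,\qquad d\big(u(b_n,a_n),N(S;b_n)\big)\to0.$$
We let $\beta(S)$ be the infimum of $\liminf\frac12\|b_n-a_n\|$ over all such sequences.

For a jet, $\pm h$ are tangent, and $w$ is tangent if $h=0$. So, if $\kappa(S)<\infty$, homogeneity gives for all jets and all normals

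$$\langle\zeta,h\rangle=0,\qquad\langle\zeta,w\rangle\le\kappa(S)\|\zeta\|\|h\|^2.\tag{3.1}$$

*Example 1.* The set $\{x_2\le0\}\cup\{x_2\ge e^{-x_1}\}\subset\mathbb R^2$ is locally convex and has no exact double normal, yet its radius is zero. Sequences are therefore needed in the definition of $\beta$.

Let $\ell_S(a,b)$ be the infimum of the lengths of paths joining $a$ to $b$ in $S$. Comparing geodesics with circles is a classical idea, used for the reach in [1, 4, 9]. Here shortest paths are not known to exist, so we construct approximate ones. Their regularity comes from projecting variations onto $S$, in the spirit of Canino [5].

**Lemma 3.2.** *Let $0<r<\infty$ and $\kappa(S)\le1/r$. If $a,b\in S$ and $\ell:=\ell_S(a,b)<\pi r$, then*

(a) $\|b-a\|\ge2r\sin(\ell/2r)$;

(b) $\langle\nu,b-a\rangle\le\|b-a\|^2/(2r)$ *for every unit vector* $\nu\in N(S;a)$.

*Proof.* We may assume $a\ne b$.

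*Step 1: an approximate geodesic.* On $L^2([0,1];\mathcal H)$, put $E(\sigma):=\frac12\int_0^1\|\sigma'\|^2$ if $\sigma$ is an $H^1$ path from $a$ to $b$ in $S$, and $E(\sigma):=\infty$ otherwise. An $L^2$-convergent sequence of bounded energy converges weakly in $H^1$. It also converges uniformly, because $\|\phi\|_\infty^2\le2\|\phi\|_{L^2}\|\phi'\|_{L^2}$ when $\phi(0)=0$. Hence $E$ is lower semicontinuous, and its infimum is $\ell^2/2$.

Given $\varepsilon>0$, the Borwein–Preiss principle provides a path $\sigma$ and a proximal subgradient $f$ of $E$ at $\sigma$ with
$$E(\sigma)\le\ell^2/2+\varepsilon,\qquad\|f\|_{L^2}\le\varepsilon.$$

*Step 2: its acceleration.* Take $\tau$ as in (2.3) for the compact set $\sigma([0,1])$. For $\phi\in H^1_0$ and small $s>0$, put
$$\sigma_s:=P_S(\sigma+s\phi),\qquad d_s:=d_S(\sigma+s\phi)=\|\sigma_s-\sigma-s\phi\|\le s\|\phi\|.$$
By (2.3) and by the subgradient inequality, respectively,
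$$E(\sigma_s)\le E(\sigma)+s\int\langle\sigma',\phi'\rangle+\frac1\tau\int d_s\|\sigma'\|^2+O(s^2),$$
$$E(\sigma_s)\ge E(\sigma)+s\int\langle f,\phi\rangle-\int d_s\|f\|-O(s^2).$$
With $m:=\|\sigma'\|^2/\tau+\|f\|\in L^1$, Fatou's lemma yields

$$\int\big(\langle f,\phi\rangle-\langle\sigma',\phi'\rangle\big)\le\int m\,\limsup_{s\downarrow0}\frac{d_s}{s}.\tag{3.2}$$

In particular $|\int\langle\sigma',\phi'\rangle|\le\int(m+\|f\|)\|\phi\|$. By the $L^1$–$L^\infty$ duality for Hilbert-valued functions, the distribution $\sigma''$ is an integrable function. So $\sigma'$ is absolutely continuous on $[0,1]$, and the left side of (3.2) equals $\int\langle\zeta,\phi\rangle$, where $\zeta:=\sigma''+f$.

Let $t_0\in]0,1[$ be a Lebesgue point of $\zeta$ and $m$, and let $v\in T(S;\sigma(t_0))$. Take $\phi=\chi_jv$, where the $\chi_j\ge0$ are tent functions of integral one concentrating at $t_0$. By (2.2), the upper limit in (3.2) is at most $\delta_j\chi_j$, with $\delta_j\to0$. Hence $\langle\zeta(t_0),v\rangle\le0$. This shows that $\zeta(t)\in N(S;\sigma(t))$ almost everywhere.

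At every interior point where $\sigma'$ is differentiable, $(\sigma',\sigma'')$ is a jet of $S$. By (3.1),
$$\langle\zeta,\sigma'\rangle=0,\qquad\|\zeta\|^2=\langle\zeta,\sigma''\rangle+\langle\zeta,f\rangle\le\|\zeta\|\big(\|\sigma'\|^2/r+\|f\|\big).$$
Consequently, almost everywhere,
$$|\langle\sigma'',\sigma'\rangle|\le\|f\|\|\sigma'\|,\qquad\|\sigma''\|\le\|\sigma'\|^2/r+2\|f\|.$$
Note that $\tau$ no longer appears. By the first inequality, the oscillation of $\|\sigma'\|$ is at most $\varepsilon$. Put $\omega:=\ell/r<\pi$. As $\varepsilon\downarrow0$, we obtain

$$\|\sigma'\|\to\ell\ \text{ uniformly},\qquad\|\sigma''\|\le\omega\ell+o_1,\tag{3.3}$$

where $o_1$ denotes functions tending to zero in $L^1$.

*Step 3: comparison.* By (3.3), the angle between $\sigma'(t)$ and $\sigma'(1/2)$ is at most $\omega|t-\frac12|+o(1)$. Projecting on the direction of $\sigma'(1/2)$ gives
$$\|b-a\|\ge\ell\int_0^1\cos\big(\omega(t-\tfrac12)\big)\,dt-o(1)=2r\sin(\ell/2r)-o(1),$$
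which proves (a).

For (b), put $z:=a+r\nu$ and $\Phi:=\frac12(\|\sigma-z\|^2-r^2)$. Then $\Phi(0)=0$, and $\Phi'(0)\ge0$ because $\sigma'(0)\in T(S;a)$. Since $\|\sigma-z\|\le r+\Phi/r$, (3.3) gives
$$\Phi''=\|\sigma'\|^2+\langle\sigma-z,\sigma''\rangle\ge-\omega^2\Phi-o_1.$$
As $0<\omega<\pi$,
$$\Phi(1)=\Phi'(0)\frac{\sin\omega}{\omega}+\int_0^1\frac{\sin(\omega(1-t))}{\omega}(\Phi''+\omega^2\Phi)\,dt\ge-o(1).$$
Thus $\|b-z\|\ge r$, which is (b). ∎

**Theorem 3.3.** *If $S\subset\mathcal H$ is closed and prox-regular at each of its points, then*
$$\operatorname{rad}S=\min\{1/\kappa(S),\ \beta(S)\}.$$

*Proof.* Suppose that $S$ is $r$-prox-regular. Applying (2.1) along jets gives $\kappa(S)\le1/r$, and applying it along asymptotic double normals gives $\beta(S)\ge r$. Conversely, fix $0<r<\min\{1/\kappa(S),\beta(S)\}$.

We claim that there is $\theta\in]0,1[$ such that

$$d_S\Big(\frac{a+b}2\Big)<\theta\,\frac{\|b-a\|}2\quad\text{whenever }a,b\in S,\ 0<\|b-a\|<2r.\tag{3.4}$$

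Otherwise there are pairs $(a_n,b_n)$, with midpoints $m_n$ and half-lengths $L_n<r$, such that $d_S(m_n)/L_n\to1$. Put $z_n:=(a_n+m_n)/2$, and choose $z_n'=z_n+o(L_n)$ having a nearest point $a_n'$ in $S$. Then $\|a_n'-z_n\|\le L_n/2+o(L_n)$, so
$$\|a_n'-a_n\|^2+\|a_n'-m_n\|^2=2\|a_n'-z_n\|^2+L_n^2/2\le L_n^2+o(L_n^2).$$
Since $\|a_n'-m_n\|\ge d_S(m_n)$, we get $a_n'=a_n+o(L_n)$. The vector $2(z_n'-a_n')/L_n$ is normal to $S$ at $a_n'$ and equals $u(a_n,b_n)+o(1)$. The same construction near $b_n$ produces an asymptotic double normal $(a_n',b_n')$ that forces $\beta(S)\le r$. This contradiction proves (3.4).

Call a pair $a,b\in S$ *bad* if $\|b-a\|<2r$ and $\ell_S(a,b)\ge\pi r$. Given a bad pair, (3.4) provides $c\in S$ with
$$\max\{\|c-a\|,\|c-b\|\}\le\tfrac{1+\theta}2\|b-a\|,\qquad\|c-a\|^2+\|c-b\|^2<\|b-a\|^2<4r^2.$$
If neither $(a,c)$ nor $(c,b)$ were bad, Lemma 3.2(a) would give
$$\ell_S(a,b)\le2r\Big(\arcsin\frac{\|c-a\|}{2r}+\arcsin\frac{\|c-b\|}{2r}\Big)<\pi r.$$
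So one of them is bad.

Iterating, we obtain bad pairs whose lengths decrease geometrically, each sharing a point with the next. They converge to some $\bar x\in S$. Near $\bar x$, however, projecting the segment $[a,b]$ onto $S$ gives $\ell_S(a,b)\le2\|b-a\|$ by (2.3). Hence no bad pair exists, and Lemma 3.2(b) yields (2.1). ∎

## 4. Preimage of prox-regular sets

Let $G:\mathcal H\to Y$, $D\subset Y$ and $C:=G^{-1}(D)$. Define $\kappa(G,D)$ as the supremum of $\langle\lambda,DG(x)w\rangle$ over all $x\in\operatorname{bdry}C$, $\lambda\in N(D;G(x))$ and $h,w\in\mathcal H$ with

$$\|DG(x)^*\lambda\|\le1,\qquad\|h\|=1,\qquad d_D\big(G(x+th+\tfrac12t^2w)\big)=o(t^2)\ \text{ as }t\to0.\tag{4.1}$$

When $G$ is $C^2$ near $x$, the last condition says that $(DG(x)h,\ DG(x)w+D^2G(x)(h,h))$ is a jet of $D$ at $G(x)$.

Define $\beta(G,D)$ as the infimum of $\liminf\frac12\|b_n-a_n\|$ over all sequences $a_n\ne b_n$ in $\operatorname{bdry}C$ admitting $\lambda_n\in N(D;G(a_n))$ and $\lambda_n'\in N(D;G(b_n))$ with
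$$DG(a_n)^*\lambda_n-u(a_n,b_n)\to0,\qquad DG(b_n)^*\lambda_n'-u(b_n,a_n)\to0.$$

The following is our first main result.

**Theorem 4.1.** *Assume that $C$ is closed and that, for each $\bar x\in\operatorname{bdry}C$,*

(i) *$G$ is differentiable near $\bar x$, with a Lipschitz derivative;*

(ii) *$D$ is prox-regular at $G(\bar x)$;*

(iii) *there is $\mu>0$ such that $d_C(x)\le\mu\,d_D(G(x))$ for all $x$ near $\bar x$.*

*All constants and neighborhoods may depend on $\bar x$. Then*
$$\operatorname{rad}C=\min\{1/\kappa(G,D),\ \beta(G,D)\}.$$

*Proof.* We first recall the argument for the known normal cone formula under (iii) (see, e.g., [12]). Fix $\bar x\in\operatorname{bdry}C$ and $x\in C$ near $\bar x$, and put $A:=DG(x)$ and $y:=G(x)$. For $\zeta\in N^P(C;x)$ and $v\in\mathcal H$, condition (iii) and (2.2) give
$$\langle\zeta,v\rangle\le\|\zeta\|\liminf_{s\downarrow0}\frac{d_C(x+sv)}s\le\mu\|\zeta\|\,d\big(Av,T(D;y)\big).$$
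As a function of $v$, the last term is the support function of the weakly compact convex set $A^*(N(D;y)\cap\mu\|\zeta\|\mathbb B)$. So $\zeta=A^*\lambda$ for some $\lambda\in N(D;y)$ with $\|\lambda\|\le\mu\|\zeta\|$.

Let $K$ and $\gamma$ be local Lipschitz constants of $G$ and $DG$, and let $\tau$ be a local constant of prox-regularity of $D$. For every $\lambda\in N(D;y)$ and every $x'\in C$ near $\bar x$,
$$\langle A^*\lambda,x'-x\rangle\le\langle\lambda,G(x')-y\rangle+\tfrac\gamma2\|\lambda\|\|x'-x\|^2\le\tfrac12\|\lambda\|\Big(\frac{K^2}\tau+\gamma\Big)\|x'-x\|^2.$$
Hence $C$ is prox-regular at $\bar x$ and $N(C;x)=A^*N(D;y)$. At interior points, $C$ is trivially prox-regular and its normal cone is $\{0\}$. Therefore $\beta(C)=\beta(G,D)$.

Finally, $d_D\circ G\le Kd_C\le K\mu\,d_D\circ G$ near $\bar x$. The last condition in (4.1) thus describes exactly the jets of $C$, and $\kappa(C)=\kappa(G,D)$. Theorem 3.3 concludes the proof. ∎

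*Remark 1.* Theorem 4.1 applies under the hypotheses of each preservation theorem of [2].

- For Theorem 6.4 there, (iii) is obtained in the proof of [2, Proposition 6.3].
- For Theorem 5.4, take $G(x)=(x,x)$ and $D=C_1\times C_2$, and use the proof of [2, Proposition 5.3].
- For Theorems 3.1 and 4.1 and Corollary 4.2, take $G(x)=(x,0)$ and let $D$ be the epigraph of the supremum of the constraints. This function is locally Lipschitz and semiconvex near $C$, and the Slater-type condition gives (iii).
- For Theorem 3.5, append the equality constraints to this $G$. The Mangasarian–Fromovitz condition gives (iii).
- In Theorem 3.3 of [2], surjectivity of $DG$ at a boundary point makes the target space isomorphic to a Hilbert space, and gives (iii) with $D=\{0\}$.

In each case the lower bound of [2] is replaced by the exact radius. Moreover, a family $(C(t))_{t\in I}$ of sets as in Theorem 4.1 has a common positive radius if and only if $\sup_t\kappa<\infty$ and $\inf_t\beta>0$.

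For smooth inequalities and equalities, the curvature is explicit. Let

$$G=(g_1,\dots,g_{m+l})\ \text{ be of class }C^2,\qquad D=\mathbb R^m_-\times\{0\},\qquad\mathcal L(x,\lambda):=\langle\lambda,G(x)\rangle.\tag{4.2}$$

Derivatives of $\mathcal L$ are taken with respect to $x$.

**Corollary 4.2.** *Assume (4.2), and (iii) at each boundary point of $C$. Then $\kappa(G,D)$ is the supremum of $0$ and of the numbers*
$$\inf\{-\nabla^2\mathcal L(x,\lambda)(h,h):\ \lambda\in N(D;G(x)),\ \nabla\mathcal L(x,\lambda)=\zeta\},$$
*where $x\in\operatorname{bdry}C$, $\zeta$ is a unit normal to $C$ at $x$, and $h$ is a unit vector orthogonal to the gradients of all active constraints.*

*Proof.* The last condition in (4.1) means that $\langle\nabla g_i(x),h\rangle=0$ and $\langle\nabla g_i(x),w\rangle\le-\nabla^2g_i(x)(h,h)$ for all active $i$, with equality when $i>m$. Maximize $\langle\zeta,w\rangle$ under these constraints and apply linear programming duality. ∎

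*Example 2.* Let $g(x)=x_2-e^{x_1}$ and $C=\{g\le0\}$. Theorem 3.1 of [2] does not apply to $g$, whose gradient is hypomonotone on no enlargement of $C$. All normals lie in one quadrant, so $\beta=\infty$. Also $\kappa=\max_te^t(1+e^{2t})^{-3/2}$. Hence $\operatorname{rad}C=3\sqrt3/2$.

## 5. Perturbed constraints without qualification conditions

In this section, $G:\mathcal H\to Y$ is any $C^1$ mapping and $D\subset Y$ is any closed set. For a differentiable mapping $e:\mathcal H\to Y$, let $\|e\|_*$ be the maximum of $\sup\|e\|$, $\sup\|De\|$ and the Lipschitz constant of $De$. Put
$$C_e:=\{x:\ G(x)+e(x)\in D\},\qquad\operatorname{rad}_{\rm st}(G,D):=\lim_{\eta\downarrow0}\ \inf_{\|e\|_*\le\eta}\operatorname{rad}C_e.$$

*Example 3.* The constraint $-\|x\|^2\le0$ defines the whole space, whereas $\eta-\|x\|^2\le0$ defines a set of radius $\sqrt\eta$. So $\operatorname{rad}_{\rm st}$ may vanish although $\operatorname{rad}C=\infty$.

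For a real $k>0$, consider the following second-order condition.

**(Q$_k$)** There is $\varepsilon>0$ such that

$$2\langle\lambda,DG(x)(x'-x)+p'-p\rangle\le\big(k\|DG(x)^*\lambda\|-\varepsilon\|\lambda\|\big)\|x'-x\|^2\tag{5.1}$$

whenever $G(x)+p\in D$, $G(x')+p'\in D$, $\lambda\in N^F(D;G(x)+p)$ and
$$\|p\|\le\varepsilon,\qquad\|x'-x\|\le\varepsilon,\qquad\|p'-p\|\le\varepsilon\|x'-x\|.$$

Let $\kappa_{\rm st}$ be the infimum of the $k$ for which (Q$_k$) holds. Let $\beta_{\rm st}$ be the infimum of $L/2$ over the reals $L>0$ with the following property. There are sequences $x_n,x_n'$ with $\|x_n'-x_n\|\to L$, sequences $p_n,p_n'\to0$, Fréchet normals $\lambda_n,\lambda_n'$ to $D$ at the points $G(x_n)+p_n$ and $G(x_n')+p_n'$ of $D$, and $\alpha_n,\alpha_n'\ge0$ such that

$$\begin{gathered}\alpha_n+\|\lambda_n\|=\alpha_n'+\|\lambda_n'\|=1,\\ DG(x_n)^*\lambda_n-\alpha_nu(x_n,x_n')\to0,\qquad DG(x_n')^*\lambda_n'-\alpha_n'u(x_n',x_n)\to0.\end{gathered}\tag{5.2}$$

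Our second main result reads as follows.

**Theorem 5.1.** *Let $G$ be $C^1$ and let $D$ be closed. The sets $C_e$, for all sufficiently small $\|e\|_*$, are prox-regular with a common positive radius if and only if* (Q$_k$) *holds for some $k$. Moreover,*
$$\operatorname{rad}_{\rm st}(G,D)=\min\{1/\kappa_{\rm st},\ \beta_{\rm st}\}.$$

*Proof. Step 1: sufficiency of* (Q$_k$). Assume (Q$_k$) with constant $\varepsilon$. Let $\eta:=\|e\|_*$ satisfy $(k+1)\eta\le\varepsilon/2$, and put $F:=G+e$. Take $x,x'\in C_e$ such that $h:=x'-x$ satisfies $0<\|h\|<\varepsilon$, and take $\zeta\in N^P(C_e;x)$.

Lemma 2.1 provides $x_j,y_j,\lambda_j,\alpha_j$, and we may assume $\alpha_j\to\alpha$. Put $p_j:=y_j-G(x_j)$, so that $p_j\to e(x)$, and put $p':=e(x')$. For large $j$, inequality (5.1) applies to $(x_j,p_j,\lambda_j)$ and $(x',p')$. Furthermore,
$$\|p'-p_j-De(x_j)(x'-x_j)\|\le\tfrac\eta2\|h\|^2+o(1).$$
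It follows that
$$2\langle DF(x_j)^*\lambda_j,x'-x_j\rangle\le\big(k\|DF(x_j)^*\lambda_j\|+(k\eta+\eta-\varepsilon)\|\lambda_j\|\big)\|h\|^2+o(1).$$
In the limit,
$$2\alpha\langle\zeta,h\rangle\le\big(k\alpha\|\zeta\|-\tfrac\varepsilon2(1-\alpha)\big)\|h\|^2.$$
This excludes $\alpha=0$ and gives $2\langle\zeta,h\rangle\le k\|\zeta\|\|h\|^2$. Consequently,

$$\operatorname{rad}C_e\ge\min\{1/k,\varepsilon/2\},\qquad\kappa(C_e)\le k.\tag{5.3}$$

*Step 2: the lower bound.* Let $0<r<\min\{1/\kappa_{\rm st},\beta_{\rm st}\}$. Then (5.3) holds with $k=1/r$. Put $r_0:=\min\{r,\varepsilon/2\}$.

Suppose that $\|e_n\|_*\to0$ and $\operatorname{rad}C_{e_n}<r$. By Theorem 3.3, $r_0\le\beta(C_{e_n})<r$ for large $n$. So there are $a_n,b_n\in C_{e_n}$ with $r_0\le\|b_n-a_n\|\le2r$, and normals at these points within $1/n$ of $u(a_n,b_n)$ and $u(b_n,a_n)$.

Apply Lemma 2.1 to $G+e_n$ at both points, choosing $j$ so large that all errors are at most $1/n$. Since $\|e_n\|_*\to0$, a subsequence satisfies (5.2) with $L\in[r_0,2r]$. This contradicts $\beta_{\rm st}>r$. Hence $\operatorname{rad}_{\rm st}\ge r$.

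*Step 3: necessity of* (Q$_k$). Fix a smooth function $\chi$ of $\|z\|^2$ that equals $1$ on $\mathbb B$ and $0$ outside $2\mathbb B$. Assume that (Q$_k$) fails, and let $0<\varepsilon<\min\{1,1/k\}$. There are admissible data violating (5.1), with $\|\lambda\|=1$ and $h:=x'-x\ne0$. Define
$$e(z):=\chi(z-x)\Big[p+\frac{\langle z-x,h\rangle}{\|h\|^2}(p'-p)+(k+1)\varepsilon\langle z-x,x'-z\rangle\lambda\Big].$$
Then $\|e\|_*=O(\varepsilon)$, $e(x)=p$ and $e(x')=p'$, so $x,x'\in C_e$. The vector $\zeta:=D(G+e)(x)^*\lambda$ is a Fréchet normal to $C_e$ at $x$, and
$$\langle\zeta,h\rangle=\langle\lambda,DG(x)h+p'-p\rangle+(k+1)\varepsilon\|h\|^2,\qquad\|\zeta-DG(x)^*\lambda\|\le\varepsilon+(k+1)\varepsilon^2.$$
The failure of (5.1) therefore gives
$$2\langle\zeta,h\rangle>\big(k\|\zeta\|+(k+1)\varepsilon(1-k\varepsilon)\big)\|h\|^2\ge k\|\zeta\|\|h\|^2.$$
So $\operatorname{rad}C_e\le1/k$. Letting $\varepsilon\downarrow0$ gives $\operatorname{rad}_{\rm st}\le1/k$. This holds for every $k<\kappa_{\rm st}$, whence $\operatorname{rad}_{\rm st}\le1/\kappa_{\rm st}$. Together with Step 1, this proves the first assertion.

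*Step 4: the bound by $\beta_{\rm st}$.* Take sequences as in (5.2), and put $u_n:=u(x_n,x_n')$. Along a subsequence, either $\alpha_n\ge1/2$ or $\|\lambda_n\|\ge1/2$. In the first case, let $A_n:=0$. In the second, let
$$A_nv:=\langle c_n,v\rangle\frac{\lambda_n}{\|\lambda_n\|^2},\qquad c_n:=(\alpha_n+1/n)u_n-DG(x_n)^*\lambda_n\to0.$$
Define
$$e_n(z):=\chi\big(5(z-x_n)/L\big)\big(p_n+A_n(z-x_n)\big)+\chi\big(5(z-x_n')/L\big)p_n'.$$
Then $\|e_n\|_*\to0$ and, for large $n$, we have $x_n,x_n'\in C_{e_n}$. In both cases $\zeta_n:=DG(x_n)^*\lambda_n+A_n^*\lambda_n$ is a nonzero Fréchet normal to $C_{e_n}$ at $x_n$, and $\zeta_n/\|\zeta_n\|-u_n\to0$. By (2.1), $\operatorname{rad}C_{e_n}\le L/2+o(1)$. Hence $\operatorname{rad}_{\rm st}\le\beta_{\rm st}$. ∎

*Remark 2.* Suppose that $D$ is $r$-prox-regular, that $G$ is $K$-Lipschitz and that $DG$ is $\gamma$-Lipschitz. Suppose also that $\|DG(x)^*\lambda\|\ge s\|\lambda\|$, with $s>0$, for all $\lambda\in N(D;G(x)+p)$ with $p$ uniformly small. The left side of (5.1) is then at most $\|\lambda\|((K+\varepsilon)^2/r+\gamma)\|x'-x\|^2$. So (Q$_k$) holds for all $k>(K^2/r+\gamma)/s$, which is the constant appearing in (1.1).

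For nonlinear programs, (Q$_k$) reduces to a pointwise test. Under (4.2), let $\mathcal K$ be the set of triples $(x,\lambda,h)$ with $x\in C$, $\lambda\in N(D;G(x))$, $\|\lambda\|=\|h\|=1$, and
$$\langle\nabla g_i(x),h\rangle=0\quad\text{whenever }i>m\text{ or }\lambda_i>0.$$

**Corollary 5.2.** *Assume (4.2), that $\mathcal H$ is finite-dimensional, and that $\{x:d_D(G(x))\le\eta\}$ is bounded for some $\eta>0$. Then $\operatorname{rad}_{\rm st}>0$ if and only if*

$$\nabla^2\mathcal L(x,\lambda)(h,h)>0\quad\text{for all }(x,\lambda,h)\in\mathcal K\text{ with }\nabla\mathcal L(x,\lambda)=0.\tag{5.4}$$

*In that case, $\kappa_{\rm st}$ is the supremum of $0$ and of the ratios $-\nabla^2\mathcal L(x,\lambda)(h,h)/\|\nabla\mathcal L(x,\lambda)\|$ over the remaining triples of $\mathcal K$.*

*Proof.* The set $\mathcal K$ is compact. It therefore suffices to show that (Q$_k$) holds if and only if
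$$q:=k\|\nabla\mathcal L(x,\lambda)\|+\nabla^2\mathcal L(x,\lambda)(h,h)>0\quad\text{on }\mathcal K.$$

Suppose that (Q$_k$) fails. Take data violating (5.1) with $\varepsilon_n\to0$ and $\|\lambda_n\|=1$. Put $h_n:=x_n'-x_n$, $y_n:=G(x_n)+p_n$ and $y_n':=G(x_n')+p_n'$. We may assume that $x_n\to x\in C$, $\lambda_n\to\lambda\in N(D;G(x))$ and $h_n/\|h_n\|\to h$. Taylor's formula and complementarity give
$$2\|h_n\|^{-2}\sum_{i\le m}\lambda_{n,i}\,y'_{n,i}\ge q-o(1).$$
All terms of the sum are nonpositive. So $q\le0$, and each term is $O(\|h_n\|^2)$. If $i>m$ or $\lambda_i>0$, it follows that $y'_{n,i}-y_{n,i}=O(\|h_n\|^2)$. Since $y_n'-y_n=DG(x)h_n+o(\|h_n\|)$, we get $(x,\lambda,h)\in\mathcal K$.

Conversely, suppose that $q\le0$ at some $(x,\lambda,h)\in\mathcal K$. Let $\varepsilon>0$ and $x':=x+th$. If $i\le m$ and $\lambda_i=0$, put $p_i=p_i':=-\varepsilon/(m+1)$. Otherwise put $p_i:=0$ and $p_i':=-g_i(x')$, which is $O(t^2)$. For small $t>0$ these data are admissible in (Q$_k$). The left side of (5.1) equals $-t^2\nabla^2\mathcal L(x,\lambda)(h,h)+o(t^2)$, so (5.1) fails. ∎

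Condition (5.4) is Robinson's strong second-order sufficient condition [15], imposed on the abnormal multipliers. The Mangasarian–Fromovitz condition is the special case where there are no such multipliers.

*Example 4.* In $\mathbb R^2$, consider the constraints $x_2+2x_1^2\le0$ and $-x_2-x_1^2\le0$. Here $C=\{0\}$, and the error bound fails along $(t,-t^2)$. On $\mathcal K$ we have $\|\nabla\mathcal L\|=|\lambda_1-\lambda_2|$ and $\nabla^2\mathcal L(h,h)=4\lambda_1-2\lambda_2$. So (5.4) holds and $\kappa_{\rm st}=2$. Nearly feasible points tend to $0$, so $\beta_{\rm st}=\infty$. Hence $\operatorname{rad}_{\rm st}=1/2$, although the perturbed sets may shrink to a point and disappear.

## 6. Intersection of two prox-regular sets

For two $r$-prox-regular sets, Theorem 5.4 of [2] gives the radius $rs/2$ under condition (6.1) below. We determine the best constant under the same condition.

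**Proposition 6.1.** *Let $C_i\subset\mathcal H$ be $r_i$-prox-regular, with $0<r_i<\infty$ for $i=1,2$, and let $0<s\le1$. Assume that each boundary point of $C_1\cap C_2$ has a neighborhood $U$ such that*

$$s\mathbb B\subset T(C_1;x_1)\cap\mathbb B-T(C_2;x_2)\cap\mathbb B\quad\text{for all }x_i\in C_i\cap U.\tag{6.1}$$

*Then*
$$\operatorname{rad}(C_1\cap C_2)\ge R:=s\Big(\frac1{r_1^2}+\frac1{r_2^2}+\frac{2\sqrt{1-s^2}}{r_1r_2}\Big)^{-1/2}.$$
*For all $r_1,r_2,s$, this constant is optimal, already in $\mathbb R^2$.*

*Proof.* In terms of support functions, the inclusion (6.1) reads

$$s\le d(v,N(C_1;x_1))+d(-v,N(C_2;x_2))\quad\text{for all unit vectors }v.\tag{6.2}$$

By [2, Proposition 5.3], a proximal normal to $C_1\cap C_2$ at a boundary point $x$ has the form $\zeta=\zeta_1+\zeta_2$ with $\zeta_i\in N(C_i;x)$. Put $a_i:=\|\zeta_i\|$ and $c:=\sqrt{1-s^2}$. If $a_1>0$, take $v=\zeta_1/a_1$ in (6.2). This gives $\langle\zeta_1,\zeta_2\rangle\ge-ca_1a_2$, which is also true when $a_1=0$. Hence
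$$\|\zeta\|^2\ge a_1^2+a_2^2-2ca_1a_2.$$
The Cauchy–Schwarz inequality for this positive definite form yields $a_1/r_1+a_2/r_2\le\|\zeta\|/R$. Adding the inequalities (2.1) for $C_1$ and $C_2$ proves the bound.

For optimality we use the two-disk configuration of [11]. Let $C_i$ be the complement of an open disk of radius $r_i$. Choose the disks so that, at the two crossing points of the circles, the angle $\theta$ between the outer normal of $C_1$ and the inner normal of $C_2$ is slightly larger than $\arcsin s$. Then (6.2) holds near these points, by subadditivity of $\alpha\mapsto\sin\min\{\alpha,\pi/2\}$. Near the other boundary points, one of the normal cones is $\{0\}$, so (6.2) holds there too. The common chord is a double normal of half-length
$$r_1r_2\sin\theta\,\big(r_1^2+r_2^2+2r_1r_2\cos\theta\big)^{-1/2},$$
which tends to $R$ as $\theta\downarrow\arcsin s$. ∎

When $r_1=r_2=r$, we get $R=rs/\sqrt{2+2\sqrt{1-s^2}}$, which is strictly larger than $rs/2$.

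## 7. Prox-regularity in crowd motion

The feasible set of the contact model of Maury and Venel [11], here in dimension $d$, is
$$Q_N:=\{q\in(\mathbb R^d)^N:\ \|q_i-q_j\|\ge2\varrho\ \text{ for }i<j\}.$$
The constant of prox-regularity obtained in [11] decays faster than any power of $N$. Estimating the curvature separately for each multiplier gives the true asymptotics.

**Theorem 7.1.** *For $d\ge2$ and $N\ge3$,*
$$\frac{\varrho}{\sqrt{N-1}}\le\operatorname{rad}Q_N\le\frac{\varrho}{\sqrt N}\big(1+O(N^{-1/2})\big),$$
*where the implied constant is absolute.*

*Proof.* Use the constraints $g_{ij}(q):=(4\varrho^2-\|q_i-q_j\|^2)/(4\varrho)\le0$. The direction $q$ satisfies the Mangasarian–Fromovitz condition at $q$, so section 4 applies. Every normal at $q$ has the form $\zeta=\sum\lambda_{ij}\nabla g_{ij}(q)$, with $\lambda_{ij}\ge0$ supported on the contacts. Let $\Lambda_i$ be the sum of the multipliers of the contacts of ball $i$. If $q+h\in Q_N$, expanding $g_{ij}(q+h)\le0$ gives
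$$\langle\zeta,h\rangle\le\frac1{4\varrho}\sum\lambda_{ij}\|h_i-h_j\|^2\le\frac{\max_i\Lambda_i}{2\varrho}\|h\|^2.$$

Fix $i$, and put $v_i:=0$ and $v_j:=u(q_i,q_j)$ for $j\ne i$. These vectors are subgradients of $\|\cdot-q_i\|$ at the points $q_j$. Hence $\langle q_j-q_k,v_j-v_k\rangle\ge0$ for all pairs, and this quantity equals $2\varrho$ for the contacts of ball $i$. Thus
$$\Lambda_i\le-\langle\zeta,v\rangle\le\sqrt{N-1}\,\|\zeta\|,$$
and the lower bound follows from (2.1).

For the upper bound, let $e_1,e_2$ be orthonormal and consider the chain $q_i=2\varrho\,i\,e_1$. Its active gradients are linearly independent, so multipliers are unique. Take $\lambda_{i,i+1}:=\min\{i,N-i\}$. Each component of $\zeta$ has norm at most $1$, so $0<\|\zeta\|\le\sqrt N$.

Let $n:=\lceil\sqrt N\rceil$ and $j:=\lfloor(N-n)/2\rfloor$. Put $h_i:=(-1)^ie_2$ for $j<i\le j+n$, and $h_i:=0$ otherwise. Then $h$ is orthogonal to all active gradients, $\|h\|^2=n$, and
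$$-\nabla^2\mathcal L(q,\lambda)(h,h)=\frac1{2\varrho}\sum_i\lambda_{i,i+1}\|h_{i+1}-h_i\|^2\ge\frac{(N-n)(n-1)}{\varrho}.$$
Corollary 4.2 and Theorem 4.1 give
$$\operatorname{rad}Q_N\le\frac{\varrho\,n\sqrt N}{(N-n)(n-1)},$$
which is the upper bound. ∎

*Remark 3.* Apply [2, Theorem 3.5] to the functions $g_{ij}$. One must take $\gamma\ge1/\varrho$, and the chain forces $\delta\le\sqrt{12/(N^3-N)}$. So the radius $\delta/\gamma$ is at best $\varrho\sqrt{12/(N^3-N)}$, which is too small by a factor of order $N$. The same number is stated as an upper bound in [10, Proposition 1]. It does bound the constant obtainable from the inverse triangle inequality used there. By Theorem 7.1, however, it is not an upper bound for $\operatorname{rad}Q_N$ when $N\ge4$.

## 8. Concluding remarks

Under local $C^{1,1}$ smoothness, local prox-regularity and local error bounds, the radius of a constraint set is determined by pointwise curvature and asymptotic double normals. For arbitrary $C^1$ constraints with a closed target set, condition (Q$_k$) for some $k$ is exactly what is needed for a common radius to persist under small $C^{1,1}$ perturbations. Our proofs use the Hilbert structure throughout. Extensions to uniformly convex spaces, and to restricted classes of perturbations, are not addressed here.
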